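# A Short Proof for Debiased Average Partial Effects in Sparse Correlated Random Effects Probit Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wooldridge and Zhu (2017, Theorem 4.2) state that an average partial effect, estimated by debiasing the Lasso on the variables it selects, is asymptotically normal. We show that the theorem is false as printed, and we give a short proof of a corrected version. Two formulas defining the estimator need repair. Once they are repaired, we obtain its linear expansion under a weakened form of the original hypotheses, using Taylor's theorem and Hoeffding's inequality at the true parameter. Normality follows under a stability condition on the selected set, which the original proof treats as nonrandom. The condition is automatic if the Lasso is run on an independent sample. An example with one nonzero coefficient shows that it cannot simply be dropped.

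JEL Classification: C14, C23, C25, C55

Keywords: Panel probit; Average partial effects; Debiased Lasso; Inference after selection

## 1 Introduction

In the correlated random effects (CRE) approach to a short panel, a binary or fractional response has conditional mean

$$\mathbb E(Y_{it}\mid X_{it})=\Phi(X_{it}\theta^*),\qquad t=1,\dots,T,\quad i=1,\dots,n.\tag{1}$$

The row vector $X_{it}$ includes functions of the covariate history that control for unobserved heterogeneity, so its dimension $p$ may exceed $n$. The sample average partial effect (APE) of a continuous covariate $j$ in period $t$ is $\Psi(\theta^*)$, where

$$\Psi(\theta)=\frac1n\sum_{i=1}^n\theta_j\,\phi(X_{it}\theta).\tag{2}$$

Wooldridge and Zhu (2017), henceforth WZ, adapt the debiasing method of Javanmard and Montanari (2014) to this problem; see also Zhang and Zhang (2014) and van de Geer et al. (2014). They compute a Lasso estimate, take an approximate Newton step on a set $A$ containing its support, and insert the result in (2). Their main result, Theorem 4.2, asserts a normal limit. The proof controls the product of the inverse population Hessian and the sample Hessian uniformly near $\theta^*$, using symmetrization, discretization and metric entropy.

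We avoid this machinery through two observations. First, the hypotheses already force $|A|$ to be at most of the order of the sparsity. The sample Hessian on $A$ is then invertible, and every admissible approximate step is close to the exact Newton step. Second, one algebraic identity expresses the error of the exact step through Taylor remainders and omitted coefficients. Concentration is needed only at the single point $\theta^*$.

Our result falls short of the printed statement in two respects, and Section 5 shows that the statement fails in both.

1. The printed score has the wrong sign for the printed update, and the printed Hessian weight is that of an observation with $Y_{it}=1$. We use the actual score and Hessian.
2. WZ apply a central limit theorem for a nonrandom set to the selected set $A$. Our linear expansion allows $A$ to depend on the data without further assumptions. For the normal limit we add a stability condition, which does not require perfect selection.

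Section 2 gives the model and Section 3 the estimator. Section 4 states the results and compares them with earlier work. Section 5 contains the counterexample, and Section 6 concludes. All proofs are in Section A, and the standard facts they cite are in Section B.

**Notation.** We write $|u|_q$ for the $l_q$-norm of a vector, $J(u)$ for its support, and $e_j$ for the $j$th unit vector. For a matrix, $|H|_\infty$ is the largest absolute entry. Subvectors and submatrices are $u_B$ and $H_{BB}$. The standard normal distribution function and density are $\Phi$ and $\phi$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are nonrandom and do not depend on $n$. "With high probability" means with probability tending to one. Throughout, $T$ is fixed, $p\to\infty$, and

$$\epsilon=\sqrt{(\log p)/n}.$$

## 2 The correlated random effects model

Let $Y_{it}=1\{W_{it}\beta_0+\alpha_i+\upsilon_{it}>0\}$ and $\alpha_i=V_i\gamma_0+\eta_i$, where $V_i$ consists of functions of the history $W_i$. Under the normality and exogeneity assumptions of WZ, integrating out $\eta_i$ gives (1) with $X_{it}=[W_{it},V_i]$. We need only the following conditions, which also cover fractional responses and leave serial dependence unrestricted.

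**Assumption 2.1.**

(i) The units are i.i.d., $Y_{it}\in[0,1]$, and (1) holds.

(ii) $|X_{it}|_\infty\lesssim1$ and $|\theta^*|_1\lesssim1$.

(iii) The eigenvalues of $\Sigma=\sum_t\mathbb E X_{it}^\top X_{it}$ are bounded away from zero and infinity.

(iv) For some $k\ge1$ and some set $K$ with $|K|\le k$, we have $|\theta^*_{K^c}|_1\lesssim k\epsilon$.

The distribution of the data, and hence $\theta^*$ and $k$, may change with $n$.

## 3 Inference procedure

### 3.1 The pooled quasi-likelihood

Put $\ell(y,z)=-y\log\Phi(z)-(1-y)\log\Phi(-z)$. With primes denoting derivatives in $z$,

$$\ell''(y,z)=yf(z)+(1-y)f(-z),\qquad f(z)=\frac{\phi(z)\{z\Phi(z)+\phi(z)\}}{\Phi(z)^2}.\tag{3}$$

Here $f>0$, because $z\Phi(z)+\phi(z)=\int_{-\infty}^z\Phi$. Define the loss and the score by

$$L_n(\theta)=\frac1n\sum_{i,t}\ell(Y_{it},X_{it}\theta),\qquad S(\theta)=-\nabla L_n(\theta).$$

Then $S^*:=S(\theta^*)=n^{-1}\sum_i s_i$, where

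$$s_i=\sum_t\frac{\phi(X_{it}\theta^*)\{Y_{it}-\Phi(X_{it}\theta^*)\}}{\Phi(X_{it}\theta^*)\Phi(-X_{it}\theta^*)}X_{it}^\top$$

has mean zero by (1). The population Hessian is

$$H=\mathbb E\nabla^2L_n(\theta^*)=\sum_t\mathbb E\big[\omega(X_{it}\theta^*)X_{it}^\top X_{it}\big],\qquad\omega(z)=\frac{\phi(z)^2}{\Phi(z)\Phi(-z)}.$$

### 3.2 Regularization and debiasing

The first step is

$$\hat\theta\in\arg\min_\theta\{L_n(\theta)+\lambda_n|\theta|_1\},\tag{4}$$

where, as in WZ's Lemma 4.1 and its proof,

$$\lambda_n\asymp\epsilon,\qquad\mathbb P(\lambda_n\ge2|S^*|_\infty)\to1.\tag{5}$$

By Hoeffding's inequality, any sufficiently large constant multiple of $\epsilon$ qualifies.

Fix a finite set $A_1$ of coefficients of interest. Put $A=J(\hat\theta)\cup A_1$ and $\hat H=\nabla^2L_n(\hat\theta)$. Given a possibly random tolerance $\mu_n\ge0$, let $M$ be any matrix with

$$|M\hat H_{AA}-I|_\infty\le\mu_n.\tag{6}$$

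The second step is

$$\tilde\theta_A=\hat\theta_A+MS_A(\hat\theta),\qquad\tilde\theta_{A^c}=0,\tag{7}$$

and the APE estimator is $\Psi(\tilde\theta)$. These definitions contain the two repairs: WZ's equation (9) has $-S$ in place of $S$, and their equation (8) has $f(z)$ in place of $\ell''(y,z)$.

To describe the limit, let

$$g=\mathbb E\nabla\Psi(\theta^*)=\mathbb E[\phi(X_{it}\theta^*)]e_j+\theta_j^*\,\mathbb E[\phi'(X_{it}\theta^*)X_{it}^\top].$$

For a nonrandom set $B$, define $w^B\in\mathbb R^p$ and $v_B\ge0$ by

$$w^B_B=H_{BB}^{-1}g_B,\qquad w^B_{B^c}=0,\qquad v_B^2=\operatorname{var}(s_i^\top w^B).\tag{8}$$

For a random set, these functions are evaluated at its realization. The variable $s_i^\top w^A$ is WZ's $a^T\xi_i^A$, so the statistic in their Theorem 4.2 is

$$Z_n=\sqrt n\,\{\Psi(\tilde\theta)-\Psi(\theta^*)\}/v_A.$$

**Some intuition**

Let $\delta$ be the estimation error after an exact Newton step on $A$. The APE error is approximately $g^\top\delta$. With $w=w^A$,

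$$g^\top\delta-w^\top S^*=w^\top(H\delta-S^*)+(g-Hw)^\top\delta.\tag{9}$$

The first term on the right involves only coordinates in $A$, where the Newton equation makes $H\delta-S^*$ a second-order remainder. The second involves only coordinates outside $A$, where $\delta=-\theta^*$. Neither fact depends on how $A$ was chosen.

## 4 Theoretical results

We begin with the three properties of the Lasso that the argument uses.

**Lemma 4.1.** Suppose Assumption 2.1 and (5) hold, and $k\epsilon\to0$. With high probability,

$$|\hat\theta-\theta^*|_2\lesssim\sqrt k\,\epsilon,\qquad|\hat\theta-\theta^*|_1\lesssim k\epsilon,\qquad|A|\lesssim k.$$

### 4.1 Linear expansion and asymptotic normality

Define

$$R_n=|\theta^*_{A^c}|_2+k^{3/2}\epsilon(\epsilon+\mu_n).$$

**Theorem 4.1.** Suppose the conditions of Lemma 4.1 hold and $k\mu_n=o_p(1)$. With high probability, (6) has a solution, and every solution gives

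$$\big|\Psi(\tilde\theta)-\Psi(\theta^*)-(w^A)^\top S^*\big|\lesssim R_n.\tag{10}$$

The leading term need not be an average of independent variables, because $w^A$ depends on the sample. The next assumption deals with this. Any condition involving $1/v_A$ or $1/v_B$ includes the requirement that the denominator be positive with high probability.

**Assumption S (Stability).** There are sets $B=B_n$, either nonrandom or independent of the sample, such that

$$\sqrt{\log p}\;\big|w^A/v_A-w^B/v_B\big|_1=o_p(1).$$

**Theorem 4.2.** Suppose Assumption 2.1 and (5) hold, and

$$\sqrt n\,R_n/v_A=o_p(1).\tag{11}$$

(a) We have $Z_n=\sqrt n\,(w^A)^\top S^*/v_A+o_p(1)$.

(b) If Assumption S also holds, then $Z_n\xrightarrow{d}\mathcal N(0,1)$.

(c) If $\hat\theta$ is instead computed from an independent copy of the sample, then $Z_n\xrightarrow{d}\mathcal N(0,1)$ with no further assumption.

**Remark.** Assumption S holds if $A$ equals some nonrandom set with high probability, whether or not that set is $J(\theta^*)$. It also holds if $A\supseteq J(H^{-1}g)$ with high probability. In that case $w^A=H^{-1}g$ whichever other variables are selected, and we can take $B=\{1,\dots,p\}$.

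### 4.2 Comparison with Wooldridge and Zhu (2017)

WZ assume parts (i) and (ii) of Assumption 2.1 and the lower bound in (iii). The upper bound follows from their Assumption 4.3, which bounds the sub-exponential norm of $X_{it}u$ over unit vectors $u$. They choose $\mu_n\asymp\sigma_{1A}\epsilon$. With $S_\tau$ their set of large coefficients and $k=|S_\tau|\vee1$, their approximation condition and their condition (20) are

$$|\theta^*_{A^c}|_1\vee|\theta^*_{S_\tau^c}|_1\lesssim\epsilon n^{-\varsigma/2},\qquad\frac{\sqrt n}{v_A}\Big(\epsilon n^{-\varsigma/2}\vee C_1^*k^{3/2}\epsilon^2\Big)=o_p(1)\tag{12}$$

for some $\varsigma>0$.

We read their constants as follows. The bounds in their Assumption 4.3 do not depend on $n$, and $\sigma_{1A}$ has the order of the norms it is introduced to bound. Their $C_1^*$ dominates both the bounds in that assumption and the parameter $\sigma_{3A}$, which controls the same matrix entries as $\sigma_{1A}$. Hence $1+\sigma_{1A}\lesssim C_1^*$, and so $\epsilon+\mu_n\lesssim C_1^*\epsilon$.

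It follows that (12) gives both (11) and Assumption 2.1(iv), with $K=S_\tau$. Thus every hypothesis of ours except Assumption S follows from theirs. We retain approximate sparsity, growing $k$, a variance that may tend to zero, and an arbitrary solution of (6). We do not need their condition (19) or their restriction $|A|=o_p((n/(k\log p))^{1/4})$.

**Remark.** We work from the version of July 3, 2017. Some displays are corrupted in our copy, and we have read (12) together with the proofs, notably Lemmas A1 and A2(b) there. That copy also cites an Assumption 4.1 without stating it. It is invoked to set a tolerance in a restricted strong convexity bound, and we do not use it.

The longest part of WZ's proof is their Lemma A1, which shows that the inverse population Hessian solves (6). Here feasibility follows because $\hat H_{AA}^{-1}$ exists. Identity (9) replaces their successive comparisons of inverse matrices, and Lemma 4.1 is proved directly rather than through general results on restricted strong convexity. The gap in their argument is the application of their Lemma A3, which concerns a given set and a nonrandom matrix, to the selected set.

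### 4.3 Comparison with other work

We know of no other proof for the WZ estimator, but our ingredients have precedents. In Lemma 4.1, localization by convexity follows van de Geer (2008), and the entrywise comparison of Gram matrices follows van de Geer and Bühlmann (2009). The support bound is the argument of Bickel, Ritov and Tsybakov (2009); see also Belloni and Chernozhukov (2013). WZ mention this bound in a footnote but do not use it in their proof.

Xia, Nan and Li (2021) debias by inverting the sample Hessian when $p<n$. The closest result to Theorem 4.2(c) is that of Vazquez and Nan (2023), who apply this method after sample splitting. They treat linear contrasts under a canonical link, exact sparsity and a minimum signal condition. Assumption S has the same form as their Assumption 7 for multiple splitting, which follows Wang, He and Xu (2020).

Kuchibhotla (2018) gives deterministic expansions of exact M-estimators that are uniform over submodels, and Theorem 4.1 is in that spirit. Zhao, Witten and Shojaie (2017) justify inference after the linear Lasso by showing that the selected set can be asymptotically nonrandom.

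Hirshberg and Wager (2018) propose a different APE estimator. They observe that WZ rely on a soft minimum signal condition, and our term $|\theta^*_{A^c}|_2$ inherits that limitation. The failure exhibited next has a different cause, since no relevant variable is omitted.

## 5 Application to a model with one nonzero coefficient

Take $T=1$ and $p=n$. Let $W=(U,U')$ have independent components, each uniform on $[-1,1]$. Let $\rho_1,\rho_2,\dots$ be the binary digits of $|U'|$, coded as $\pm1$. For a constant $\nu\ge0$, put

$$X=(U,\ \nu U+\rho_1,\ U',\ 1,\ \rho_2,\dots,\rho_{p-3}).$$

Up to the order of the coordinates, this is $[W,V]$ with $V$ a vector of functions of $W$. Let $Y$ be binary with $\mathbb P(Y=1\mid W)=\Phi(U)$, so that $\theta^*=e_1$. Take $j=1$, $A_1=\{1\}$, any $\lambda_n$ satisfying (5), and $\mu_n$ as WZ prescribe.

**Proposition 5.1.** The stated hypotheses of WZ's Theorem 4.2 hold for every $\nu\ge0$.

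(a) With high probability, $A=\{1\}$ if $\nu<1$, and $A=\{1,2\}$ if $\nu>1$. In both cases $Z_n\xrightarrow{d}\mathcal N(0,1)$.

(b) If $\nu=1$, then for a constant $b>0$ and independent standard normal variables $N_1,N_2$,

$$Z_n\xrightarrow{d}N_1\,1\{N_2\le0\}+\frac{N_1-bN_2}{\sqrt{1+b^2}}\,1\{N_2>0\}.\tag{13}$$

This limit has mean $-b/\sqrt{2\pi(1+b^2)}\ne0$.

(c) If $\nu=0$ and either or both of the repairs in Section 3.2 are omitted, then $|Z_n|\to\infty$ in probability.

At $\nu=1$, the irrepresentable condition of Zhao and Yu (2006) is on its boundary. The second variable is then selected with limiting probability one half, according to the sign of a score that also enters the estimator. Distortions of this kind are familiar from work on inference after selection (Leeb and Pötscher, 2005).

## 6 Conclusion and future directions

The linear expansion of the debiased APE estimator needs only convexity, Taylor's theorem and concentration at $\theta^*$. Its normal limit also requires control of selection, which the original hypotheses do not provide. It would be useful to find primitive conditions for Assumption S in probit panels with growing $k$. When that assumption fails, one could try to combine (10) with conditioning on the selection event, as in Taylor and Tibshirani (2016).

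## A Main proofs

We first record some bounds. If $|\theta-\theta^*|_1\le1$, all indices $X_{it}\theta$ lie in a fixed compact interval. On that interval, uniformly in $y\in[0,1]$, the derivatives $\ell',\ell'',\ell'''$ are bounded, and $\ell''\gtrsim1$ by (3). Hence the eigenvalues of $H$ are bounded away from zero and infinity. For any vector $u$,

$$|g^\top u|\lesssim|u_j|+\mathbb E|X_{it}u|\lesssim|u|_2,\qquad\mathbb E(s_i^\top u)^2\lesssim u^\top\Sigma u\lesssim|u|_2^2.$$

Therefore, uniformly over sets $B$,

$$|s_i|_\infty\lesssim1,\qquad|g|_2\lesssim1,\qquad|w^B|_2\lesssim1,\qquad v_B\lesssim1.\tag{14}$$

Let $\hat\Sigma=n^{-1}\sum_{i,t}X_{it}^\top X_{it}$. Let $\mathcal E$ be the event that $|S^*|_\infty\le\lambda_n/2$ and

$$|\hat\Sigma-\Sigma|_\infty\vee|\nabla^2L_n(\theta^*)-H|_\infty\vee|\nabla\Psi(\theta^*)-g|_\infty\le C\epsilon.\tag{15}$$

This display involves at most $3p^2$ centered averages of $n$ bounded i.i.d. variables. Lemma B1(a), a union bound and (5) give $\mathbb P(\mathcal E)\to1$ for a large constant $C$.

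The next two proofs are deterministic on $\mathcal E$, for large $n$. Write

$$r=\sqrt k\,\epsilon,\qquad\|u\|=|u|_2+|u|_1/\sqrt k,\qquad Q(u)=u^\top\hat\Sigma u.$$

Since $k\epsilon\to0$, we have $r^2=o(\lambda_n)$. Also, (15) gives

$$|Q(u)-u^\top\Sigma u|\lesssim\epsilon|u|_1^2\le k\epsilon\|u\|^2,\qquad\text{and so}\qquad Q(u)\lesssim\|u\|^2.\tag{16}$$

The required Taylor estimates are collected in Lemma A1 at the end of this section. Its proof uses only the facts above.

**Proof of Lemma 4.1.** Let $\Delta=a(\hat\theta-\theta^*)$, where $a\in(0,1]$ is as large as possible subject to $|\Delta|_1\le1$. By convexity, the objective in (4) is no larger at $\theta^*+\Delta$ than at $\theta^*$. Taylor's theorem and the triangle inequality give, for a constant $c>0$,

$$L_n(\theta^*+\Delta)-L_n(\theta^*)\ge cQ(\Delta)-\tfrac12\lambda_n|\Delta|_1,$$

$$|\theta^*|_1-|\theta^*+\Delta|_1\le2|\Delta_K|_1+2|\theta^*_{K^c}|_1-|\Delta|_1.$$

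With $x=|\Delta|_2+r$, it follows that

$$cQ(\Delta)+\tfrac12\lambda_n|\Delta|_1\le2\lambda_n\big(\sqrt k\,|\Delta|_2+|\theta^*_{K^c}|_1\big)\lesssim rx.$$

Thus $Q(\Delta)\lesssim rx$ and $\|\Delta\|\lesssim x$. By (16),

$$x^2\lesssim r^2+\Delta^\top\Sigma\Delta\lesssim rx+k\epsilon x^2.$$

Since $k\epsilon\to0$, we obtain $\|\Delta\|\lesssim x\lesssim r$. In particular $|\Delta|_1\lesssim k\epsilon\to0$, which forces $a=1$. This proves the first two bounds.

For $l\in J(\hat\theta)$, the first-order condition for (4) gives $|S_l(\hat\theta)|=\lambda_n$. By Lemma A1(b), $|(H\Delta)_l|\ge\lambda_n/2-O(r^2)\ge\lambda_n/4$. Hence

$$|J(\hat\theta)|\le16|H\Delta|_2^2/\lambda_n^2\lesssim k.\qquad\square$$

**Proof of Theorem 4.1.** Work on the event where $\mathcal E$, the conclusions of Lemma 4.1 and $k\mu_n\le1$ all hold. Put $\Delta=\hat\theta-\theta^*$, so that $\|\Delta\|\lesssim r$.

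*Step 1: the exact Newton step.* If $u$ is supported on $A$, then $|u|_1\lesssim\sqrt k|u|_2$ and $\|u\|\lesssim|u|_2$. Lemma A1(a) gives

$$|u^\top(\hat H-H)u|\lesssim|u|_1\,r\|u\|\lesssim k\epsilon|u|_2^2.$$

So the smallest eigenvalue of $\hat H_{AA}$ is bounded away from zero, and $\hat H_{AA}^{-1}$ solves (6). Define $d$ by $d_A=\hat H_{AA}^{-1}S_A(\hat\theta)$ and $d_{A^c}=0$. By Lemma A1(b),

$$\|d\|\lesssim|S_A(\hat\theta)|_2\lesssim\sqrt k(\lambda_n+r^2)+|H\Delta|_2\lesssim r.$$

*Step 2: an arbitrary solution of (6).* Put $\delta=\Delta+d$. By (7), $\tilde\theta-\theta^*=\delta+\zeta$, where $\zeta_A=(M\hat H_{AA}-I)d_A$ and $\zeta_{A^c}=0$. Thus

$$|\zeta|_2\le|A|\,\mu_n|d|_2\lesssim k\mu_nr\le r.$$

Consequently $\|\tilde\theta-\theta^*\|\lesssim r$. Lemma A1(c) and (14) yield

$$\Psi(\tilde\theta)-\Psi(\theta^*)=g^\top\delta+O(k\mu_nr+r^2).\tag{17}$$

*Step 3: the identity.* Since $(\hat Hd)_A=S_A(\hat\theta)$,

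$$(H\delta-S^*)_A=\{S(\hat\theta)-S^*+H\Delta\}_A-\{(\hat H-H)d\}_A.$$

By Lemma A1(a) and (b), the right side has $l_\infty$-norm $O(r^2)$. The vector $w=w^A$ is supported on $A$ and has $|w|_1\lesssim\sqrt k$. So the first term on the right of (9) is $O(\sqrt k\,r^2)$.

The vector $g-Hw$ vanishes on $A$ and has bounded $l_2$-norm by (14), while $\delta_{A^c}=-\theta^*_{A^c}$. So the second term is $O(|\theta^*_{A^c}|_2)$. Together with (17), this proves (10), because $\sqrt k\,r^2+k\mu_nr=k^{3/2}\epsilon(\epsilon+\mu_n)$. $\square$

**Proof of Theorem 4.2.** Once $\log p\ge1$, the definition of $R_n$ gives

$$\sqrt nR_n\ge k(\epsilon+\mu_n),\qquad\sqrt nR_n\ge\sqrt{k/n}.\tag{18}$$

(a) By (11) and $v_A\lesssim1$, we have $\sqrt nR_n=o_p(1)$. The first inequality in (18) shows that Theorem 4.1 applies. Multiply (10) by $\sqrt n/v_A$.

(b) Put $u=w^B/v_B$. Since $\sqrt n|S^*|_\infty\lesssim\sqrt{\log p}$ on $\mathcal E$, part (a) and Assumption S give

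$$Z_n=n^{-1/2}\sum_iu^\top s_i+o_p(1).$$

Conditionally on $B$, the summands are i.i.d. with mean zero and variance one, and they are bounded by a constant times $|u|_1$. By Lemma B1(b), the conditional distribution function of the normalized sum differs from $\Phi$ by at most a constant times

$$\frac{|u|_1}{\sqrt n}\lesssim\frac{\sqrt{k/n}}{v_A}+o_p(1)=o_p(1).$$

Here we used Assumption S, $|w^A|_1\lesssim\sqrt k$, (18) and (11). A difference of distribution functions is at most one, so bounded convergence removes the conditioning.

(c) Apply Lemma 4.1 to the independent sample. The proof of Theorem 4.1 uses only the conclusions of that lemma, so (10) and part (a) still hold. Assumption S holds with $B=A$, and the proof of (b) applies. $\square$

**Proof of Proposition 5.1.** The variables $U,\rho_1,U',1,\rho_2,\dots$ are orthogonal under any bounded even weight depending on $U$. This includes the weights $1$ and $\omega(U)$. Put $h_1=\mathbb E[\omega(U)U^2]$ and $h_2=\mathbb E\,\omega(U)$. Then $H$ is diagonal apart from its leading block

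$$\begin{pmatrix}h_1&\nu h_1\\ \nu h_1&\nu^2h_1+h_2\end{pmatrix}.$$

The matrix $\Sigma$ has the same form, with $(h_1,h_2)$ replaced by $(1/3,1)$ and remaining diagonal entries $1/3$ or $1$. Hence Assumption 2.1 holds with $k=1$.

Because $Y$ is binary and $T=1$, we have $\operatorname{var}(s_i)=H$. With $D=S_2^*-\nu S_1^*$, the central limit theorem gives

$$\sqrt n\,\big(S_1^*/\sqrt{h_1},\ D/\sqrt{h_2}\big)\xrightarrow{d}(N_1,N_2).\tag{19}$$

In particular, $S_1^*$ and $D$ are $o_p(\lambda_n)$.

*Step 1: the selected set.* On $\mathcal E$, Lemmas 4.1 and A1(b) give

$$S(\hat\theta)=S^*-H(\hat\theta-e_1)+O(\epsilon^2)\tag{20}$$

uniformly over coordinates. The first-order conditions say that $|S_l(\hat\theta)|\le\lambda_n$, with $S_l(\hat\theta)=\lambda_n\operatorname{sign}(\hat\theta_l)$ whenever $\hat\theta_l\ne0$.

If $\hat\theta_l\neq0$ for some $l\ge3$, then (20) gives $\lambda_n\le\lambda_n/2-H_{ll}|\hat\theta_l|+O(\epsilon^2)$, which is impossible for large $n$. Also $\hat\theta_1>0$ by Lemma 4.1, so $S_1(\hat\theta)=\lambda_n$. Subtracting $\nu$ times the first row of (20) from the second gives

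$$S_2(\hat\theta)=\nu\lambda_n+D-h_2\hat\theta_2+O(\epsilon^2).$$

With high probability this excludes $\hat\theta_2<0$, for which the left side would be $-\lambda_n$.

Put $\Gamma=(\nu-1)\lambda_n+D$. For a constant $C$, the same equation shows that $\hat\theta_2>0$ implies $\Gamma\ge-C\epsilon^2$, and that $\hat\theta_2=0$ implies $\Gamma\le C\epsilon^2$. By (19) and $\sqrt n\epsilon^2\to0$, we have $\mathbb P(|\Gamma|\le C\epsilon^2)\to0$. Therefore, with high probability,

$$A=\{1,2\}\ \text{ if }\Gamma>0,\qquad A=\{1\}\ \text{ otherwise}.\tag{21}$$

*Step 2: the leading terms.* We have $g_1=\mathbb E[\phi(U)+U\phi'(U)]=\phi(1)$ and $g_2-\nu g_1=-\nu\,\mathbb E\phi(U)$. Solving (8) gives

$$(w^{\{1\}})^\top S^*=\frac{g_1S_1^*}{h_1},\qquad(w^{\{1,2\}})^\top S^*=\frac{g_1S_1^*}{h_1}-\frac{\nu\,\mathbb E\phi(U)}{h_2}D.\tag{22}$$

The corresponding values of $v_B^2$ are $g_1^2/h_1$ and $(1+b^2)g_1^2/h_1$, where $b=\nu\,\mathbb E\phi(U)\sqrt{h_1/h_2}\,/g_1$.

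*Step 3: the hypotheses of WZ.* For a unit vector $u$, the variable $Xu$ is a bounded variable plus a sum of independent signs whose coefficients have $l_2$-norm at most one. It is therefore uniformly sub-Gaussian. On an $l_1$-neighborhood of $\theta^*$, the indices are bounded and the population Hessians are uniformly positive definite.

With high probability $1\in A$ and $|A|\le2$. Then $\theta^*_{A^c}=\theta^*_{S_\tau^c}=0$ and $v_A\asymp1$. WZ's quantities $\sigma_{1A}$, $C_1^*$ and $|a|_1$ are of order one, and their $\bar B_n$ equals $\epsilon$, so $\sigma_{1A}\epsilon\asymp\bar B_n$. Their remaining growth conditions follow from $(\log n)/\sqrt n\to0$, as does (11).

*Step 4: the conclusions.* For $\nu\ne1$, the variable $\Gamma$ has the sign of $\nu-1$ with high probability. So (21) and Theorem 4.2(b) give part (a). For $\nu=1$ we have $\Gamma=D$. Theorem 4.2(a), (19), (21), (22) and the continuous mapping theorem then give (13).

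For part (c), $A=\{1\}$ with high probability, and (20) gives $\hat\theta_1-1=-\lambda_n/h_1+o_p(\lambda_n)$. The scalar $M$ converges in probability to $1/h$, where $h=h_1$ for the correct weight and $h=\mathbb E[f(U)U^2]$ for the printed one. Thus

$$\tilde\theta_1-1=\lambda_n\{\pm1/h-1/h_1+o_p(1)\},$$

with the minus sign for the printed score. Since $g_1>0$ and $\sqrt n\lambda_n\to\infty$, Lemma A1(c) shows that $|Z_n|\to\infty$ in probability unless the sign is plus and $h=h_1$. Finally, $\omega(z)=\Phi(z)f(z)+\Phi(-z)f(-z)$, so the symmetry of $U$ and Lemma B2 give

$$\mathbb E[f(U)U^2]-h_1=\mathbb E\big[U^2\{\Phi(U)-\tfrac12\}\{f(-U)-f(U)\}\big]>0.\qquad\square$$

**Lemma A1.** Suppose Assumption 2.1 holds and $k\epsilon\to0$, and fix a constant $C_0$. On $\mathcal E$ and for large $n$, the following hold for every $\Delta$ with $\|\Delta\|\le C_0r$ and every $u\in\mathbb R^p$:

(a) $|\{\nabla^2L_n(\theta^*+\Delta)-H\}u|_\infty\lesssim r\|u\|$;

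(b) $|S(\theta^*+\Delta)-S^*+H\Delta|_\infty\lesssim r^2$;

(c) $|\Psi(\theta^*+\Delta)-\Psi(\theta^*)-g^\top\Delta|\lesssim r^2$.

**Proof.** We have $|\Delta|_1\le C_0k\epsilon\le1$. Since $\ell'''$ and the regressors are bounded, the Cauchy–Schwarz inequality and (16) give

$$|\{\nabla^2L_n(\theta^*+\Delta)-\nabla^2L_n(\theta^*)\}u|_\infty\lesssim\frac1n\sum_{i,t}|X_{it}\Delta|\,|X_{it}u|\le\sqrt{Q(\Delta)Q(u)}\lesssim r\|u\|.$$

By (15), replacing $\nabla^2L_n(\theta^*)$ with $H$ costs at most $C\epsilon|u|_1\le Cr\|u\|$. This proves (a).

Part (b) follows by applying (a) under the integral in

$$S(\theta^*+\Delta)-S^*+H\Delta=-\int_0^1\{\nabla^2L_n(\theta^*+a\Delta)-H\}\Delta\,da.$$

For (c), let $\theta$ lie between $\theta^*$ and $\theta^*+\Delta$. The second derivative of $\Psi$ at $\theta$ in the direction $\Delta$ is

$$\frac1n\sum_i\big\{2\Delta_j\phi'(X_{it}\theta)X_{it}\Delta+\theta_j\phi''(X_{it}\theta)(X_{it}\Delta)^2\big\}=O\big(\Delta_j^2+Q(\Delta)\big)=O(r^2).$$

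By (15), replacing $\nabla\Psi(\theta^*)$ with $g$ in the linear Taylor term costs at most $C\epsilon|\Delta|_1\lesssim r^2$. $\square$

## B Additional lemmas

**Lemma B1.** Let $G_1,\dots,G_n$ be i.i.d. with mean zero and $|G_i|\le m$.

(a) For $x>0$, $\mathbb P(|n^{-1}\sum_iG_i|>x)\le2\exp\{-nx^2/(2m^2)\}$.

(b) If $\operatorname{var}(G_i)=1$, then $\sup_x|\mathbb P(n^{-1/2}\sum_iG_i\le x)-\Phi(x)|\le3m/\sqrt n$.

**Remark.** Part (a) is due to Hoeffding (1963). Part (b) is the Berry–Esseen theorem (Feller, 1971, Section XVI.5), combined with $\mathbb E|G_i|^3\le m$.

**Lemma B2.** The function $f$ in (3) is strictly decreasing.

**Remark.** Sampford (1953) shows that $x\mapsto\phi(x)/\Phi(-x)$ is strictly convex, and $f(z)$ is its derivative at $-z$. This lemma is used only for Proposition 5.1(c).
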